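\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal F}
\newcommand{\Tp}{\mathcal T^p}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Exact Loss of Maingueneau-Type Stopping Rules\\ in the Predictable Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the value of a predictable optimal stopping problem can be secured by a formula valid in every filtration. We consider two kinds of procedures: functions of the paths of the reward, its predictable Snell envelope and the Mertens decomposition; and procedures which may use the whole model but commute with deterministic time changes. For $[0,1]$-valued RCLL predictable rewards with downward jumps of size at most $d\in(0,1]$, the minimax loss is in both cases exactly $d\exp(-e^{1-1/d})$. This is $1/e$ for unrestricted jumps, whereas the loss is zero for ordinary stopping times. If a procedure of the first kind also receives $n$ independent copies of the paths, the minimax loss is asymptotic to $d/n$. For uniformly integrable, left upper semicontinuous reward families there is no loss: a passage time of the Mertens compensator is predictable and $\eps$-optimal.
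\end{abstract}

\section{Introduction}

The general theory of optimal stopping goes back to Mertens \cite{Mertens}, Bismut and Skalli \cite{BS}, Maingueneau \cite{Main} and El Karoui \cite{EK}. Kobylanski and Quenez \cite{KQ} extended it to families of random variables. In this theory, computing the Snell envelope $\widehat Z$ of a reward $\phi$ also tells us when to stop. If $\phi$ is bounded, nonnegative and right upper semicontinuous, then for $\alpha\in(0,1)$ Maingueneau's time
\begin{equation}\label{main}
\inf\{t:\ \phi_t\ge\alpha\widehat Z_t\}
\end{equation}
earns at least the fraction $\alpha$ of the value, in every filtration.

Bouhadou and Ouknine \cite{BO}, following El Karoui \cite{EK}, study the value function
\begin{equation}\label{value}
V_p(S):=\esssup_{\tau\in\Tp_S}E[\phi(\tau)\mid\F_{S-}],
\end{equation}
where $\Tp_S$ is the set of predictable stopping times after $S$. Their last section adapts \eqref{main} to this setting. The resulting time need not be predictable, and they obtain a representation of the value through one-sided limits of the reward. Bank and Besslich \cite[Remark 2.34]{BB} note the same obstacle for Meyer $\sigma$-fields. Nonlinear versions of the problem are treated in \cite{BO2} and by Elmansouri, Ouknine and Ouknine \cite{EOO}. The latter obtain optimal divided stopping times, and also $\eps$-optimal times within the admissible class.

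In any given problem \eqref{value}, $\eps$-optimal predictable times exist by the definition of a supremum. Our question is whether \eqref{main} can be repaired, that is, whether a general formula produces them. The time \eqref{main} has two properties. It is \emph{pathwise}: it depends on the model only through the trajectories of the reward and of the envelope. It is also \emph{clock-free}: it commutes with increasing homeomorphisms of the time interval. We allow any procedure which keeps at least one of these properties, and we let pathwise procedures read the Mertens decomposition too.

We determine exactly what such procedures can achieve over all filtrations. Consider predictable rewards with values in $[0,1]$ which fall by at most $d\in(0,1]$ from their left upper limit. If the rewards are right upper semicontinuous, or even RCLL, the infimum over procedures of the worst-case loss is
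\begin{equation}\label{loss}
d\,\exp\bigl(-e^{1-1/d}\bigr).
\end{equation}
Without right regularity it is $d$ (Corollary \ref{cor:loss}). Thus right upper semicontinuity, which removes the whole loss for ordinary stopping times, is of almost no help here when $d$ is small. For $d=1$, no procedure secures a fixed positive fraction of the value. Theorem \ref{thm:exact} gives the best guarantee as a function of the value, under a general constraint on the jumps. The RCLL examples live on finite probability spaces and satisfy all the hypotheses of the last lemma of \cite{BO}.

The hypothesis that removes the loss is on the left. For uniformly integrable, left upper semicontinuous families, a passage time of the compensator is $\eps$-optimal (Theorem \ref{thm:left}). A pathwise procedure cannot do without the compensator (Proposition \ref{prop:blind}). In the last section we give a pathwise procedure $n$ independent samples from the model. The minimax loss in the RCLL class above is then asymptotic to $d/n$. We do not determine it exactly for finite $n\ge1$, nor do we study the loss in a prescribed filtration.

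To our knowledge this minimax problem has not been considered before, but several of our tools are classical. For $d=1$ we meet the curve $x-x\ln x$ and the constant $1/e$ of the prophet inequality of Hill and Kertz \cite{HK}. The underlying static problem is then related to pricing without priors \cite{BeS}. Increasing sequences that reveal little about their end are a standard source of lower bounds in that literature; see \cite{HK,KN}. Our optimal procedure uses the tangent-line martingales of Az\'ema and Yor \cite{AY}. The passage time of the compensator is a variant of the classical largest optimal time \cite{EK,KQ}. For processes, the lemma behind it is a form of the Skorokhod conditions of \cite{EK,BB,BO2,EOO}. Ramsey's theorem was used for stopping with an unknown distribution by Correa, D\"utting, Fischer and Schewior \cite{CDFS}.

\medskip
\noindent\textbf{Notation and terminology:}
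The horizon $T\in(0,\infty)$ is fixed. A \emph{basis} is a space $(\Omega,(\F_t)_{t\in[0,T]},P)$ satisfying the usual conditions, with $\F_{0-}=\F_0$ trivial. We write $\Tp_S$ for the predictable stopping times with values in $[S,T]$, and $\inf\emptyset=\infty$. For a process $\phi$ we put $\bar\phi_t=\limsup_{u\uparrow t,\,u<t}\phi_u$ and $\bar\phi_0=\phi_0$. We use the following facts from \cite[Chapters IV and VI]{DM}. The d\'ebut of a predictable set is predictable if its graph lies in the set. A predictable time $\tau$ can be announced by predictable times, and $\{\tau=t\}\in\F_{t-}$ for all $t$. Finally, $M_{\tau-}=E[M_T\mid\F_{\tau-}]$ for $\tau\in\Tp_0$ and every RCLL martingale $M$, with $M_{0-}=M_0$.

\section{Formulation}

As in \cite{BO}, a family $(\phi(\tau),\ \tau\in\Tp_0)$ of nonnegative random variables is \emph{admissible} if $\phi(\tau)$ is $\F_{\tau-}$-measurable and $\phi(\tau)=\phi(\tau')$ a.s.\ on $\{\tau=\tau'\}$. By \cite[Proposition 2]{BO},
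\begin{equation}\label{optseq}
E[V_p(S)]=\sup_{\tau\in\Tp_S}E[\phi(\tau)].
\end{equation}
We recall the aggregation and decomposition theorem; see \cite{EK} or \cite[Propositions 2.26, 2.28, 2.31 and Theorem 2.29]{BB}.

\begin{theorem}[Mertens decomposition]\label{thm:mertens}
Let $\phi$ be a uniformly integrable admissible family. There is a predictable process $V$ with $V_S=V_p(S)$ a.s.\ for all $S\in\Tp_0$, and
\[
V_t=M_{t-}-A_t-C_{t-}.
\]
Here $M$ is an RCLL martingale, $A$ and $C$ are integrable, predictable, right-continuous and nondecreasing, $A_0=C_{0-}=0$, and $C$ is purely discontinuous. With the normalization $\Delta M_T=\Delta C_T=0$, all these processes are unique.
\end{theorem}

We call $K=A+C$ the \emph{compensator}, and put $Z=M-K$, $K_{0-}=0$ and $V_{0-}=V_0$. Then
\begin{equation}\label{limits}
V_{t-}=M_{t-}-K_{t-}=V_t+\Delta A_t,\qquad V_{t+}=Z_t\ \ (t<T),\qquad V_T=Z_T.
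\end{equation}

\begin{definition}
A \emph{problem} $\Pi$ is a basis together with a predictable process $\phi$ with values in $[0,1]$. Its \emph{value} is $V_0$, and its \emph{data} are the paths $X=(\phi,V,A,C)$.

A \emph{floor} is a continuous nondecreasing function $s:[0,1]\to[0,1]$ with $s(x)\le x$. The class $\CC_s$ consists of the problems for which, a.s., $\phi_t\ge s(\bar\phi_t)$ for all $t$. The subclasses in which the paths of $\phi$ are right upper semicontinuous, respectively RCLL, are denoted by $\CC_s^u\supset\CC_s^c$.
\end{definition}

The floor $s=0$ imposes nothing, and $s(x)=x$ means left upper semicontinuity. The floor $s_d(x)=(x-d)^+$ bounds the downward jumps by $d$.

For an increasing homeomorphism $\gamma$ of $[0,T]$, let $\Pi^\gamma$ be the problem with filtration $(\F_{\gamma(t)})$ and reward $(\phi_{\gamma(t)})$. By uniqueness, its data are $X\circ\gamma$.

\begin{definition}
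Let $\CC$ be one of the above classes. A \emph{procedure} on $\CC$ assigns to each $\Pi\in\CC$ a time $\tau(\Pi)\in\Tp_0$. It is
\begin{enumerate}
\item \emph{pathwise} if there is a map $R$ on paths such that $\tau(\Pi)=R(X)$ a.s.\ for all $\Pi\in\CC$;
\item \emph{clock-free} if $\tau(\Pi^\gamma)=\gamma^{-1}(\tau(\Pi))$ a.s.\ for all $\Pi\in\CC$ and all $\gamma$.
\end{enumerate}
Its \emph{guarantee} at $v\in[0,1]$ and its \emph{loss} are, respectively,
\[
\inf\{E[\phi_{\tau(\Pi)}]:\ \Pi\in\CC,\ V_0=v\}\qquad\text{and}\qquad\sup_{\Pi\in\CC}\bigl(V_0-E[\phi_{\tau(\Pi)}]\bigr).
\]
\end{definition}

No regularity is required of $R$, and $R$ may use the clock, for instance to wait for a fixed delay. A clock-free procedure may use the filtration and the probability in any way. Essential suprema and infima, projections, d\'ebuts and monotone limits all commute with time changes. So do the times $\tau^\alpha(0)$, $\hat\tau(0)$ and $\tilde\tau(0)$ of \cite[Section 4]{BO}.

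We now introduce the function which will turn out to be the best guarantee. Let $\mathcal M_v$ be the set of finitely supported probabilities on $[0,1]$ with mean $v$, and put
\[
f_c(x)=c\,\one_{\{x\ge c\}}+s(x)\one_{\{x<c\}},\qquad
\Gamma_s(\mu)=\sup_{c\in[0,1]}\int f_c\,d\mu,\qquad
W_s(v)=\inf_{\mu\in\mathcal M_v}\Gamma_s(\mu).
\]
We also put $\check s(v)=\inf_{\mu\in\mathcal M_v}\int s\,d\mu$. This is the greatest convex minorant of $s$; it is continuous and nondecreasing.

\begin{lemma}\label{lem:W}
The function $W=W_s$ is convex, continuous and strictly increasing, and
\begin{equation}\label{Wbounds}
(1-\sqrt{1-v})^2\le W(v)\le v.
\end{equation}
For $m\in(0,1)$, let $h(m)$ be its left derivative and $L_m(z)=W(m)+h(m)(z-m)$. Then
\begin{equation}\label{tangent}
L_m(z)\le s(z)\qquad\text{for }0\le z\le W(m).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Gamma_s$ is convex, so is $W$. We have $0\le f_c(x)\le c\wedge x$, which gives $W(v)\le v$. Clearly $W(1)=1$. For $v<1$, $\mu\in\mathcal M_v$ and $c=1-\sqrt{1-v}$,
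\[
\int f_c\,d\mu\ge c\,\mu([c,1])\ge c\,\frac{v-c}{1-c}=c^2.
\]
This proves \eqref{Wbounds}. Continuity and strict monotonicity follow from \eqref{Wbounds} and convexity.

Let $z<W(m)$, $\lambda\in(0,1)$ and $\mu\in\mathcal M_m$. The measure $\lambda\delta_z+(1-\lambda)\mu$ has mean $m_\lambda=m-\lambda(m-z)$. Treating the cases $c\le z$ and $c>z$ separately, and taking the infimum over $\mu$, we get
\[
W(m_\lambda)\le\max\{z,\ \lambda s(z)+(1-\lambda)W(m)\}.
\]
For small $\lambda$ we have $W(m_\lambda)>z$, hence $W(m)-W(m_\lambda)\ge\lambda(W(m)-s(z))$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $h(m)(m-z)\ge W(m)-s(z)$, which is \eqref{tangent}. The case $z=W(m)$ follows by continuity.
\end{proof}

\begin{proposition}\label{prop:explicit}
Suppose that $s$ is convex and that $\ell(x):=x-s(x)>0$ on $(0,1]$. Then the inverse of $W_s$ is given on $(0,1]$ by
\[
\Psi(x)=x+\int_x^1G_x(y)\,dy,\qquad\text{where }G_x(y)=\exp\Bigl(-\int_x^y\frac{du}{\ell(u)}\Bigr).
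\]
\end{proposition}

\begin{proof}
Let $U=W_s^{-1}$. It is concave and continuous, hence absolutely continuous. We have $U(1)=\Psi(1)=1$ and
\[
q(y):=\Psi'(y)=(\Psi(y)-y)/\ell(y).
\]
Fix $x\in(0,1)$. Inequality \eqref{tangent} with $m=U(y)$ and $z=y$ gives $U'(y)\le(U(y)-y)/\ell(y)$ a.e. Hence $G_x\cdot(U-\Psi)$ is nonincreasing on $[x,1]$. It vanishes at $1$, so $U(x)\ge\Psi(x)$.

For the converse, note that $(G_x\ell)'=-G_xs'$ a.e. By the convexity of $s$,
\[
\ell(x)\ge\int_x^1G_xs'\,dy\ge s'_+(x)(\Psi(x)-x).
\]
As $x$ is arbitrary, $qs'_+\le1$ on $(0,1)$, and therefore $q'=(qs'-1)/\ell\le0$ a.e. Put
\[
F(y)=\Psi(x)+\int_x^1(f_c(y)-x)(-q'(c))\,dc.
\]
We use $q(1)=0$. For $y\ge x$, integration by parts gives $F(y)=\Psi(y)-\ell(y)q(y)=y$. For $y<x$,
\[
F(y)=x-q(x)(s(x)-s(y))\ge x-q(x)s'_+(x)(x-y)\ge y.
\]
If $v<U(x)$, there is $\mu\in\mathcal M_v$ with $\Gamma_s(\mu)\le x$, and then $v\le\int F\,d\mu\le\Psi(x)$. Thus $U(x)\le\Psi(x)$.
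\end{proof}

\section{Left regularity and the compensator}

In this section $\phi$ is a uniformly integrable admissible family. For $S\in\Tp_0$ and $\eps>0$, define
\[
\tau_\eps(S)=\inf\{t\ge S:\ K_t\ge A_S+C_{S-}+\eps\}\wedge T,\qquad\tau_\eps=\tau_\eps(0).
\]
The set in braces is predictable, and it contains its d\'ebut because $K$ is right-continuous. Hence $\tau_\eps(S)\in\Tp_S$.

\begin{lemma}\label{lem:contact}
Let $\tau=\tau_\eps(S)$, and put $\xi=V_{\tau-}$ on $\{\tau>S\}$ and $\xi=V_S$ on $\{\tau=S\}$. For each $\eta>0$ there is a nondecreasing sequence $(\theta_n)$ in $\Tp_S$, with limit $\tau$, such that
\[
P\bigl(\liminf_n\phi(\theta_n)\ge\xi-\eta\bigr)\ge1-\eta.
\]
\end{lemma}

\begin{proof}
Let $\sigma\in\Tp_S$ with $\sigma\le\tau$. By \eqref{optseq} there are $\rho_j\in\Tp_\sigma$ with $E[\phi(\rho_j)]\to E[V_\sigma]$. The three terms of
\[
Y_j=(V_{\rho_j}-\phi(\rho_j))+(A_{\rho_j}-A_\sigma)+(C_{\rho_j-}-C_{\sigma-})
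\]
are nonnegative, and $E[Y_j]=E[V_\sigma]-E[\phi(\rho_j)]\to0$.

Take first $\sigma=S$. On $\{\tau=S<\rho_j\}$ we have $Y_j\ge\Delta C_S\ge\eps$. On $\{\rho_j=S\}$ we have $Y_j=V_S-\phi(S)$. It follows that
\begin{equation}\label{start}
\phi(S)=V_S=\xi\quad\text{a.s.\ on }\{\tau=S\}.
\end{equation}

Return to a general $\sigma$. On $\{\sigma<\tau<\rho_j\}$ we have $\tau<T$, so $Y_j\ge K_\tau-K_\sigma>0$. This lower bound does not depend on $j$, hence $P(\sigma<\tau<\rho_j)\to0$. For $\theta\le\tau$, write $\widetilde V(\theta)=V_\theta\one_{\{\theta<\tau\}}+\xi\one_{\{\theta=\tau\}}$. By \eqref{limits} and admissibility,
\[
\widetilde V(\rho_j\wedge\tau)-\phi(\rho_j\wedge\tau)\le Y_j\quad\text{a.s.\ on }\{\sigma<\tau,\ \rho_j\le\tau\}.
\]
Thus, given $n$, the time $\theta=\rho_j\wedge\tau$ with $j$ large satisfies $\sigma\le\theta\le\tau$ and
\begin{equation}\label{step}
P\bigl(\sigma<\tau,\ \phi(\theta)<\widetilde V(\theta)-\eta\bigr)\le2^{-n}\eta.
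\end{equation}

Let $(\sigma_n)$ be predictable times announcing $\tau$. Put $\theta_0=S$, and for $n\ge1$ let $\theta_n$ be given by \eqref{step} with $\sigma=\theta_{n-1}\vee\sigma_n$. Then $\theta_n\uparrow\tau$ and $\widetilde V(\theta_n)\to\xi$. Outside an event of probability at most $\eta$, we have $\phi(\theta_n)\ge\widetilde V(\theta_n)-\eta$ for every $n\ge1$. Indeed, on $\{\theta_{n-1}<\tau\}$ this comes from \eqref{step}. On $\{\theta_{n-1}=\tau\}$ we have $\theta_n=\theta_{n-1}$, and the inequality comes from the preceding step, or from \eqref{start} if $n=1$.
\end{proof}

\begin{theorem}\label{thm:left}
Let $\phi$ be a uniformly integrable admissible family such that $\phi(\theta)\ge\limsup_n\phi(\theta_n)$ a.s.\ whenever $\theta_n\uparrow\theta$ in $\Tp_0$. Then, for all $S\in\Tp_0$ and $\eps>0$,
\[
E[\phi(\tau_\eps(S))\mid\F_{S-}]\ge V_p(S)-\eps\quad\text{a.s.}
\]
\end{theorem}

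\begin{proof}
Let $\tau$ and $\xi$ be as in Lemma \ref{lem:contact}. Letting $\eta\downarrow0$ there gives $\phi(\tau)\ge\xi$ a.s. On $\{\tau>S\}$ we have $K_{\tau-}\le A_S+C_{S-}+\eps$. Hence $\xi\ge V_S+M_{\tau-}-M_{S-}-\eps$, and this also holds on $\{\tau=S\}$. It remains to condition on $\F_{S-}$.
\end{proof}

\begin{corollary}\label{cor:left}
For every problem in $\CC_s$, we have a.s.
\begin{equation}\label{contact}
V_{\tau_\eps-}\le\phi_{\tau_\eps}\vee\bar\phi_{\tau_\eps}\qquad\text{and}\qquad\phi_{\tau_\eps}\ge s(V_{\tau_\eps-}).
\end{equation}
Consequently, $E[\phi_{\tau_\eps}]\ge\check s((V_0-\eps)^+)$.
\end{corollary}

\begin{proof}
The first inequality follows from Lemma \ref{lem:contact} with $S=0$. Applying $s$ to it gives the second. Since $E[V_{\tau_\eps-}]\ge V_0-\eps$, the last assertion follows from Jensen's inequality for $\check s$.
\end{proof}

\section{Right regularity and the running maximum of the value function}

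When the reward is right upper semicontinuous, its passage time above a nondecreasing predictable threshold is predictable. This suggests replacing the envelope in \eqref{main} by the running maximum $V^*_t=\sup_{u\le t}V_u$. By \eqref{limits},
\begin{equation}\label{max}
V_t^*=V_0\vee\sup_{u<t}Z_u,
\end{equation}
so $V^*$ is adapted and left-continuous. For $\eps\in(0,1)$, put
\[
\zeta_\eps=\inf\bigl\{t:\ \phi_t\ge W_s\bigl(V_t^*\wedge(1-\eps)\bigr)\bigr\}.
\]

\begin{theorem}\label{thm:upper}
The time $\tau=\zeta_\eps\wedge\tau_\eps$ defines a procedure on $\CC_s^u$ which is both pathwise and clock-free. For every problem in $\CC_s^u$,
\[
E[\phi_\tau]\ge W_s(V_0)-6\sqrt\eps.
\]
If $s=0$, the same holds for $\zeta_\eps\wedge T$, which is a function of $(\phi,V)$ alone.
\end{theorem}

\begin{proof}
The set defining $\zeta_\eps$ is predictable. It is closed under decreasing limits, because $\phi$ is right upper semicontinuous and the threshold is nondecreasing. Hence it contains its d\'ebut, and both $\tau$ and $\zeta_\eps\wedge T$ are predictable. They are plainly pathwise and clock-free.

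We may assume that $v:=V_0>0$. With the notation of Lemma \ref{lem:W}, put
\[
b=1-\eps,\qquad\xi=V_{\tau-},\qquad m=V_\tau^*\wedge b,\qquad m_0=v\wedge b.
\]
We first show that
\begin{equation}\label{pathwise}
\phi_\tau\ge L_m(\xi)-(1-W(b))\quad\text{a.s.}
\end{equation}
On $\{\zeta_\eps\le\tau_\eps\}$ we have $\phi_\tau\ge W(m)$. If $\xi\le m$, then $L_m(\xi)\le W(m)$. If $\xi>m$, then $m=b$ because $\xi\le V_\tau^*$, and $L_m(\xi)\le W(\xi)\le1$. In both cases \eqref{pathwise} holds. On $\{\tau_\eps<\zeta_\eps\}$ we have $\phi_t<W(m)$ for all $t\le\tau$, so $\xi\le W(m)$ by \eqref{contact}. Then \eqref{tangent} and \eqref{contact} give
\begin{equation}\label{fallback}
L_m(\xi)\le s(\xi)\le\phi_\tau.
\end{equation}
This proves \eqref{pathwise}.

Next we bound $E[L_m(\xi)]$. Since $K_{\tau-}\le\eps$, we have $E[\xi]\ge v-\eps$. Let $y\ge v$ and $\rho=\inf\{t:Z_t>y\}\wedge T$. By \eqref{max}, $\{V_\tau^*>y\}=\{\rho<\tau\}$, and this event belongs to $\F_\rho\cap\F_{\tau-}$. On it,
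\[
\xi-y\ge Z_{\tau-}-Z_\rho\ge M_{\tau-}-M_\rho-\eps.
\]
Both $M_{\tau-}$ and $M_\rho$ have the same integral as $M_T$ over this event. Therefore
\begin{equation}\label{doob}
E[(\xi-y)\one_{\{V_\tau^*>y\}}]\ge-\eps.
\end{equation}
Let $\nu$ be the measure on $(0,1)$ with $\nu([y,y'))=h(y')-h(y)$. Integration by parts gives
\[
L_m(\xi)=L_{m_0}(\xi)+\int_{[m_0,b)}(\xi-y)\one_{\{V_\tau^*>y\}}\,\nu(dy).
\]
Every $y\in[m_0,b)$ satisfies $y\ge v$. By Fubini's theorem and \eqref{doob},
\[
E[L_m(\xi)]\ge W(m_0)-\eps h(m_0)-\eps(h(b)-h(m_0))=W(m_0)-\eps h(b).
\]
Now $W(m_0)\ge W(v)-(1-W(b))$, and $\eps h(b)\le1-W(b)$ by convexity. Together with \eqref{pathwise}, this gives $E[\phi_\tau]\ge W(v)-3(1-W(b))$. By \eqref{Wbounds}, $1-W(b)\le2\sqrt\eps$.

If $s=0$, then \eqref{fallback} shows that $L_m(\xi)\le0$ on $\{\tau_\eps<\zeta_\eps\}$. So \eqref{pathwise} also holds with $\phi_{\zeta_\eps\wedge T}$ on the left, and the last assertion follows.
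\end{proof}

\section{Lower bounds and the exact loss}

In the following examples the reward climbs a ladder. Just as it reaches its last step, we learn that this step is the last. The reward stays there for a short window and then falls. An optimal predictable time stops inside the window, but our procedures cannot locate a point of it.

Fix $\mu=\sum_{k=1}^Np_k\delta_{x_k}$, with $0\le x_1<\dots<x_N\le1$ and $p_k>0$. Put $x_0=0$ and $t_k=kT/(N+1)$. Let $D\subset(0,t_1)$ be a finite nonempty set of \emph{lengths}, and let $0\le a<\min D$ be a \emph{delay}. On $\Omega=\{1,\dots,N\}\times D$, let the coordinates $\kappa$ and $\lambda$ be independent, with $P(\kappa=k)=p_k$ and $\lambda$ uniform. Put
\begin{gather*}
\F_t=\sigma\bigl(\kappa\one_{\{t_\kappa\le t\}},\ \lambda\one_{\{t_\kappa+a\le t\}}\bigr),\qquad\phi=H-B,\\
H_t=\sum_{k\le\kappa}(x_k-x_{k-1})\one_{\{t\ge t_k\}},\qquad B_t=(x_\kappa-s(x_\kappa))\one_{\{t\ge t_\kappa+\lambda\}}.
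\end{gather*}
We have $\{\kappa\ge k\}\in\F_{t_{k-1}}$, and $\{\kappa=k,\lambda=u\}\in\F_{t_k+a}$ with $a<u$. So $H$ and $B$ are predictable, and we obtain a problem $\Pi(D,a)\in\CC_s^c$. We say that a time \emph{catches the window} at the outcome $(k,u)$ if its value there lies in $(t_k,t_k+u)$.

\begin{lemma}\label{lem:ladder}
\begin{enumerate}
\item The value of $\Pi(D,a)$ is the mean of $\mu$. Its data at the outcome $(k,u)$ form a path $w_{k,u}$ which depends neither on $D$ nor on $a$.
\item For each $\tau\in\Tp_0$ there is a unique index $j\in\{1,\dots,N+1\}$ such that $\{\tau\le t_\kappa\}=\{\kappa\ge j\}$. On this event $\phi_\tau\le x_j$. On $\{\kappa<j\}$ we have $\phi_\tau=s(x_\kappa)$ unless $\tau$ catches the window. In particular,
\begin{equation}\label{miss}
E[\phi_\tau]\le\Gamma_s(\mu)+P(\tau\text{ catches the window}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
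Let $M_t=E[x_\kappa\mid\F_t]$. For $S\le\tau$ in $\Tp_0$ we have $\phi_\tau\le x_\kappa-B_S$, with equality for the predictable time $\tau=S\vee(t_\kappa+\frac12\min D)$. Hence $V=M_--B$, $A=B$ and $C=0$. Moreover, $M_t=x_\kappa$ for $t\ge t_\kappa$, and $M_t=E[x_\kappa\mid\kappa>i]$ for $t\in[t_i,t_{i+1})$ with $i<\kappa$. This proves the first assertion.

For $t\le t_k$, the event $\{\kappa\ge k\}$ lies in a single atom of $\F_{t-}$. So if $\tau(k,u)\le t_k$ for some $u$, then $\tau$ is constant on $\{\kappa\ge k\}$. Let $j$ be the least such $k$, or $N+1$ if there is none. Then $\tau\le t_j$ on $\{\kappa\ge j\}$ and $\tau>t_\kappa$ elsewhere, which gives the claims on $\phi_\tau$. Finally,
\begin{equation}\label{index}
\sum_{k<j}p_ks(x_k)+\sum_{k\ge j}p_kx_j\le\Gamma_s(\mu).
\end{equation}
Indeed, the left side equals $\int f_{x_j}\,d\mu$ for $j\le N$, and is at most $\int f_{x_N}\,d\mu$ for $j=N+1$. This gives \eqref{miss}.
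\end{proof}

\begin{lemma}\label{lem:miss}
Consider a pathwise or clock-free procedure on $\CC_s^c$. For all sufficiently small $u>0$, the time it assigns to $\Pi(\{u\},0)$ does not catch the window at any outcome.
\end{lemma}

\begin{proof}
Suppose that the procedure is clock-free, and let $\Pi=\Pi(\{u\},0)$. Choose $\gamma$ equal to the identity outside the intervals $(t_k,t_k+u)$, $1\le k\le N$, and without fixed points inside them. The filtration and the reward are constant on each of these intervals, so $\Pi^\gamma=\Pi$. Thus $\tau(\Pi)=\gamma^{-1}(\tau(\Pi))$, and $\tau(\Pi)$ avoids all the intervals.

Suppose now that the procedure is given by a map $R$, and fix $k$. Assume that $R(w_{k,u})=t_k+a$ with $0<a<u$, and let $u'\in(u,t_1)$. In the problem $\Pi(\{u,u'\},a)$, the outcomes $(k,u)$ and $(k,u')$ lie in the same atom of $\F_{(t_k+a)-}$. Since $R(X)$ is predictable in this problem, $R(w_{k,u'})=t_k+a$ as well. Hence all the lengths $u$ for which $R(w_{k,u})\in(t_k,t_k+u)$ give the same number $a>0$, and they all exceed it. As there are finitely many $k$, the result follows.
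\end{proof}

\begin{theorem}\label{thm:exact}
Let $s$ be a floor. The following holds for pathwise procedures, and also for clock-free procedures.
\begin{enumerate}
\item On each of the classes $\CC_s^c$ and $\CC_s^u$, the supremum of the guarantees at $v$ is $W_s(v)$, and the infimum of the losses is $\max_v(v-W_s(v))$.
\item On $\CC_s$, the supremum of the guarantees at $v$ is $\check s(v)$, and the infimum of the losses is $\max_v(v-\check s(v))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The procedures of Theorem \ref{thm:upper} and Corollary \ref{cor:left} are both pathwise and clock-free. They approach the stated guarantees uniformly in $v$ as $\eps\downarrow0$.

Conversely, fix a procedure of either kind on $\CC_s^c$ or $\CC_s^u$, and let $\mu\in\mathcal M_v$. By Lemmas \ref{lem:ladder} and \ref{lem:miss}, some problem in $\CC_s^c$ has value $v$ and pays this procedure at most $\Gamma_s(\mu)$. Taking the infimum over $\mu$ proves the first assertion.

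For the second, replace the ladder reward by $\phi_t\one_{\{t>t_\kappa\}}$. This gives a problem in $\CC_s$. The processes $V$, $A$ and $C$ are unchanged, because the optimal times used in Lemma \ref{lem:ladder} exceed $t_\kappa$. The proof of Lemma \ref{lem:miss} applies without change. A time which does not catch the window now receives at most $s(x_\kappa)$. So the guarantee is at most $\int s\,d\mu$ for every $\mu\in\mathcal M_v$.
\end{proof}

\begin{corollary}\label{cor:loss}
Let $d\in(0,1]$ and $s=s_d$. For pathwise procedures, and for clock-free procedures, the infimum of the losses is $d\exp(-e^{1-1/d})$ on $\CC_s^c$ and on $\CC_s^u$, and it is $d$ on $\CC_s$.

For $d=1$, the number $x=W_0(v)$ is the solution in $[0,1]$ of $x-x\ln x=v$. In particular, for no $\alpha>0$ does such a procedure satisfy $E[\phi_\tau]\ge\alpha V_0$ throughout $\CC_0^c$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:explicit} with $\ell(x)=x\wedge d$:
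\[
\Psi(x)-x=\begin{cases}
x\bigl(\ln(d/x)+1-e^{1-1/d}\bigr),&0<x\le d,\\
d\bigl(1-e^{-(1-x)/d}\bigr),&d\le x\le1.
\end{cases}
\]
The maximum is reached at $x_*=d\exp(-e^{1-1/d})$, and it equals $x_*$. This proves \eqref{loss}. Since $s_d$ is convex, the loss on $\CC_s$ is $\max_v(v-s_d(v))=d$. For $d=1$ we get $\Psi(x)=x-x\ln x$, so $W_0(v)/v\to0$ as $v\downarrow0$.
\end{proof}

\begin{remark}
Randomization does not improve Theorem \ref{thm:exact}. Suppose that a pathwise or clock-free procedure is drawn independently of the problem, and that its values on finite problems depend measurably on the draw. By Lemma \ref{lem:miss} and dominated convergence, the probability of catching the window in $\Pi(\{u\},0)$ tends to zero as $u\downarrow0$. The same is true for the modified reward used for $\CC_s$, so both bounds persist.
\end{remark}

A pathwise procedure which, like \eqref{main}, reads only the reward and the envelope gains nothing from left regularity.

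\begin{proposition}\label{prop:blind}
Consider pathwise procedures of the form $R(\phi,V)$. For every floor $s$, including $s(x)=x$, the supremum of their guarantees at $v$ is $W_0(v)$ on $\CC_s^u$, and $0$ on $\CC_s$.
\end{proposition}

\begin{proof}
Since $\CC_s^u\subset\CC_0^u$, the guarantee $W_0(v)$ is approached by the last part of Theorem \ref{thm:upper}.

For the converse, use the ladder with $B_t=x_\kappa\one_{\{t>t_\kappa+\lambda\}}$. The reward $H-B$ is upper semicontinuous on both sides, so the problem belongs to $\CC_s^u$. As $B$ is now left-continuous, it is predictable even for the delay $a=\min D$. The proof of Lemma \ref{lem:ladder} again gives $V=M_--B$. Thus the path of $(\phi,V)$ at $(k,u)$ depends neither on $D$ nor on $a\in[0,\min D]$.

The argument of Lemma \ref{lem:miss} now applies with $0<a\le u$. It shows that, for small $u$, the value of $R$ at $(k,u)$ is outside $(t_k,t_k+u]$ for every $k$. The reward after this interval is zero. By the second part of the proof of Lemma \ref{lem:ladder}, the procedure receives at most $\Gamma_0(\mu)$. For $\CC_s$, multiply the reward by $\one_{\{t>t_\kappa\}}$. Then $V$ is unchanged, the same argument applies, and the procedure receives $0$.
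\end{proof}

\section{Procedures with independent samples}

We finally measure how much information about the law a pathwise procedure needs. Fix $d\in(0,1]$, $s=s_d$ and $n\ge1$.

\begin{definition}
An \emph{$n$-sample procedure} is a map $R(w^1,\dots,w^n;w)$ which, for fixed paths $w^1,\dots,w^n$, defines a pathwise procedure on $\CC_s^c$. In a problem with data $X$, it stops at $\tau=R(X^1,\dots,X^n;X)$, where $X^1,\dots,X^n,X$ are independent copies of the data on the product space. We require $\phi_\tau$ to be measurable on the completed product. Let $r_n(d)$ be the infimum of $\sup_{\Pi\in\CC_s^c}(V_0-E[\phi_\tau])$ over these procedures.
\end{definition}

\begin{lemma}\label{lem:optional}
For a problem in $\CC_0^c$, the process $Z$ is the ordinary Snell envelope of $\phi$, and $Z_0=V_0$. For $\eps\in(0,1)$, the stopping time $\sigma=\inf\{t:\phi_t\ge(1-\eps)Z_t\}$ is a function of the data, and $E[\phi_\sigma]\ge V_0-\eps$.
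\end{lemma}

\begin{proof}
The ordinary Snell envelope $\widehat Z$ of a bounded RCLL reward is the smallest RCLL supermartingale above it \cite{EK}. By \eqref{limits} and the right continuity of $\phi$, we have $Z\ge\phi$, hence $Z\ge\widehat Z$. For $t<u$ we have $E[V_u]\le E[\widehat Z_t]$ by \eqref{optseq}. Letting $u\downarrow t$ gives $E[Z_t]\le E[\widehat Z_t]$. Both processes equal $\phi_T$ at $T$, so $Z=\widehat Z$. Moreover, $Z_0\le V_0\le\widehat Z_0$. The last assertion follows from \eqref{limits} and Maingueneau's theorem on the time \eqref{main}; see \cite{Main,EK,KQ}.
\end{proof}

In the RCLL class, then, the predictable and ordinary values coincide, and a pathwise, clock-free \emph{ordinary} stopping time is $\eps$-optimal. The whole of the loss \eqref{loss} comes from asking the formula to return a predictable time.

\begin{theorem}\label{thm:samples}
For all $n\ge1$ and $d\in(0,1]$,
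\[
\frac d{n+1}\Bigl(1+n\,e^{(n+1)(1-1/d)}\Bigr)^{-1/n}\le r_n(d)\le\frac d{n+1}.
\]
In particular, $r_n(d)\sim d/n$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We begin with the upper bound. With $\sigma$ as in Lemma \ref{lem:optional}, put
\[
\rho=\inf\{t>\sigma:\ \phi_t\le\phi_\sigma-\eps\},\qquad\Lambda=(\rho-\sigma)\wedge T.
\]
The set in braces is predictable. By right continuity, $\rho>\sigma$ and the set contains its d\'ebut. So $\Lambda>0$, and $\rho\wedge T$ is predictable. Let $\Lambda^1,\dots,\Lambda^n$ be the values of $\Lambda$ computed from the samples, with the value $T$ on paths where the formula does not give a positive number. Put
\[
\tau=\rho\wedge\bigl(\sigma+\tfrac12\min_i\Lambda^i\bigr)\wedge T.
\]
For fixed samples this time is predictable. If $\tau<\rho$, then $\phi_\tau\ge\phi_\sigma-\eps$. If $\tau=\rho$, then $\phi_\tau\ge\phi_{\rho-}-d\ge\phi_\sigma-\eps-d$. The second case forces $\Lambda<\min_i\Lambda^i$, which has probability at most $1/(n+1)$ by exchangeability. The loss is therefore at most $2\eps+d/(n+1)$, and $\eps$ is arbitrary.

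For the lower bound, fix an $n$-sample procedure $R$ and a measure $\mu$, and consider the associated ladders. Let $\mathbf w=(w_{k_1,u_1},\dots,w_{k_n,u_n})$ be a tuple of ladder paths. By Lemma \ref{lem:ladder}, there is an index $j(\mathbf w)$ such that
\[
R(\mathbf w;w_{k,u})\le t_k\iff k\ge j(\mathbf w).
\]
This index does not depend on $u$, since any two lengths belong to a common set $D$.

Using Lemma \ref{lem:miss}, choose lengths $l_1>l_2>\cdots$ recursively with the following property. If all the lengths in $\mathbf w$ belong to $\{l_1,\dots,l_{i-1}\}$, then $R(\mathbf w;\cdot)$ does not catch the window at any $(k,l_i)$. This is possible because each step involves finitely many tuples.

Colour each set $\{i_1<\dots<i_n\}$ of positive integers by the map
\[
(\pi,k_1,\dots,k_n)\longmapsto j\bigl(w_{k_1,l_{i_{\pi(1)}}},\dots,w_{k_n,l_{i_{\pi(n)}}}\bigr),
\]
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. There are finitely many colours. By Ramsey's theorem \cite{Ramsey}, there is an infinite set $I$ all of whose $n$-element subsets have the same colour. Let $D$ be a finite subset of $\{l_i:i\in I\}$ with more than $n$ elements, and consider $\Pi(D,0)$.

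Write $(\kappa^i,\lambda^i)$ for the sampled outcomes and $(\kappa,\lambda)$ for the current one. The $n+1$ lengths are distinct except with probability at most $\binom{n+1}2/|D|$. Condition on their being distinct. Their order is then uniform and independent of $\kappa^1,\dots,\kappa^n,\kappa$. By the choice of $I$, the index $j=j(X^1,\dots,X^n)$ depends only on $\kappa^1,\dots,\kappa^n$ and on the relative order of $\lambda^1,\dots,\lambda^n$. Hence $j$, $\kappa$ and the event $Q=\{\lambda<\min_i\lambda^i\}$ are independent, and $Q$ has probability $1/(n+1)$.

On $Q$ the window is not caught. So the reward is at most $x_j$ on $\{\kappa\ge j\}$, it equals $s(x_\kappa)$ on $\{\kappa<j\}\cap Q$, and it is at most $x_\kappa$ otherwise. Applying \eqref{index} to the floor
\[
\tilde s(x)=\frac{s(x)+nx}{n+1},
\]
we obtain $E[\phi_\tau]\le\Gamma_{\tilde s}(\mu)+\binom{n+1}2/|D|$. As $|D|$ and $\mu$ are arbitrary,
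\[
r_n(d)\ge\max_v\bigl(v-W_{\tilde s}(v)\bigr).
\]

Proposition \ref{prop:explicit} applies to $\tilde s$, with $\ell(x)=(x\wedge d)/(n+1)$. Put $\beta=e^{(n+1)(1-1/d)}$. For $x=dz$ with $0<z\le1$, it gives
\[
\Psi(x)-x=\frac{dz}n(1-z^n)+\frac{d\,z^{n+1}}{n+1}(1-\beta)=\frac{dz}n\Bigl(1-\frac{1+n\beta}{n+1}\,z^n\Bigr).
\]
The choice $z=(1+n\beta)^{-1/n}$ yields the stated lower bound. Since $\beta\le1$, this $z$ tends to $1$ as $n\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math.\ 721, 90--115. Springer, 1979.

\bibitem{BB} P.~Bank and D.~Besslich. On Lenglart's theory of Meyer-$\sigma$-fields and El Karoui's theory of optimal stopping. arXiv:1810.08485.

\bibitem{BeS} D.~Bergemann and K.~H. Schlag. Pricing without priors. \emph{J. Eur. Econ. Assoc.} 6 (2008), 560--569.

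\bibitem{BS} J.-M. Bismut and B.~Skalli. Temps d'arr\^et optimal, th\'eorie g\'en\'erale des processus et processus de Markov. \emph{Z. Wahrsch. Verw. Gebiete} 39 (1977), 301--313.

\bibitem{BO} S.~Bouhadou and Y.~Ouknine. Optimal stopping in general predictable framework. arXiv:1812.01759.

\bibitem{BO2} S.~Bouhadou and Y.~Ouknine. Non linear optimal stopping problem and reflected BSDEs in the predictable setting. arXiv:1811.00695.

\bibitem{CDFS} J.~Correa, P.~D\"utting, F.~Fischer and K.~Schewior. Prophet inequalities for i.i.d.\ random variables from an unknown distribution. \emph{Proc.\ ACM Conference on Economics and Computation} (2019), 3--17.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer. \emph{Probabilit\'es et potentiel}, Chapitres I--IV and V--VIII. Hermann, 1975 and 1980.

\bibitem{EK} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. \emph{\'Ecole d'\'et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math.\ 876, 73--238. Springer, 1981.

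\bibitem{EOO} B.~Elmansouri, A.~Ouknine and Y.~Ouknine. Reflected backward stochastic differential equations on Meyer $\sigma$-fields and nonlinear optimal stopping. arXiv:2612.12983.

\bibitem{HK} T.~P. Hill and R.~P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Trans. Amer. Math. Soc.} 278 (1983), 197--207.

\bibitem{KN} P.~Kleer and D.~Noordenbos. Bayesian optimal stopping with maximum value knowledge. arXiv:2507.03497.

\bibitem{KQ} M.~Kobylanski and M.-C. Quenez. Optimal stopping time problem in a general framework. \emph{Electron. J. Probab.} 17 (2012), no.~72.

\bibitem{Main} M.~A. Maingueneau. Temps d'arr\^et optimaux et th\'eorie g\'en\'erale. \emph{S\'eminaire de Probabilit\'es XII}, Lecture Notes in Math.\ 649, 457--467. Springer, 1978.

\bibitem{Mertens} J.-F. Mertens. Th\'eorie des processus stochastiques g\'en\'eraux, applications aux surmartingales. \emph{Z. Wahrsch. Verw. Gebiete} 22 (1972), 45--68.

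\bibitem{Ramsey} F.~P. Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} (2) 30 (1930), 264--286.

\end{thebibliography}

\end{document}
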